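# RECOVERY IN ANISOTROPIC FOURIER ALGEBRAS VIA RANDOM LATTICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In high dimensions, smoothness alone does not allow a function to be recovered from few samples. Cohen, DeVore, Foucart and Rauhut proposed a remedy for functions of $d\ge2$ variables that lie in an anisotropic Fourier algebra whose unknown smoothness indices satisfy $\sum_j\alpha_j^{-1}\le r^{-1}$. Their theorem states that on the order of $(1+2/r)\,s\ln^4(s)\ln(d)$ well-chosen samples give an error of order $s^{-r}$. We give a short, self-contained proof that needs neither the restricted isometry property of random Fourier matrices nor the theory of $\ell_1$-minimization. It consists of sorting the smoothness indices, a union bound for random lattices, and the triangle inequality. For $s\ge2$, it also lowers the number of samples to the order of $s\ln(s)\ln(d)$, with one sampling set and one reconstruction map for all $r>0$.

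***Keywords—*** High-dimensional approximation, Fourier algebra, unknown anisotropy, rank-1 lattices, structured sparsity.

## 1. INTRODUCTION

Functions that arise in applications often have many variables, of which only a few are responsible for most of the roughness. Which ones they are is usually unknown when the samples are taken. One would like to pay only a small price for this ignorance.

Let $f:[0,1]^d\to\mathbb C$, $d\ge2$, be a function that we may evaluate at $m$ points fixed in advance. Cohen, DeVore, Foucart and Rauhut [5] model this situation by a union $\mathcal A_r$ of anisotropic Fourier algebras $A_\alpha$, defined in Section 4. Their Theorem 1 says that if $r,s>0$ and

$$m\ge C\Big(1+\frac2r\Big)\ln(d)\,s\ln^4(s),\tag{1}$$

then there are $m$ points whose samples determine, for every $f\in\mathcal A_r$, an approximation $\widetilde f$ with frequencies in the hyperbolic cross $H_s^d$ and

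$$\|f-\widetilde f\|_{A_1}\le C's^{-r}\inf_{\alpha:\ \sum_j\alpha_j^{-1}\le r^{-1}}\|f\|_{A_\alpha}.\tag{2}$$

The argument outlined in [5] combines a cardinality bound for hyperbolic crosses, the restricted isometry property (RIP) of randomly sampled trigonometric systems [13], and stability estimates for sparse recovery. Its details are deferred to a longer paper, which we have not seen. The RIP is the deep step, and its proof in [13] relies on chaining. Compressive sensing also underlies recent work on unknown anisotropy [1], which concerns $L_2$-errors and has constants depending on $d$.

The RIP treats all frequency sets of size $s$, and this is far more than is needed. We show that $\mathcal A_r$ is well approximated using only the coordinate permutations of a single set of at most $8s$ frequencies. There are at most $d^{\log_2s}$ of these, few enough for a plain union bound. By sampling on lattices we can then work in $\ell_1$ throughout, where a Fourier tail is handled by the triangle inequality. Apart from basic facts on Fourier series, the only result used without proof is Bertrand's postulate.

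The tools of Section 3 are borrowed. Unions of random rank-1 lattices, and the collision estimate for them, come from Kämmerer [9]; a majority version appears in [10, Theorem 2.2]. Kämmerer and Volkmer [11] bound the aliasing error by the Fourier algebra norm of the tail when the frequency set is known. Median lattice rules that adapt to unknown smoothness and weights in $L_2$ are studied in [12]. Inequality (6) below is an $\ell_1$ restricted isometry estimate in the sense of [3], restricted to a structured model as in [2, 8]. Our reconstruction and its analysis are the folklore ones recorded by Indyk and Razenshteyn [8, Appendix A]. Cheraghchi and Indyk [4] obtained such $\ell_1$ estimates by aliasing on the Boolean cube, following the use of aliasing by Iwen [7]. Our contribution is the reduction to permutations of one set, and the observation that these tools then suffice to prove the theorem of [5].

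## 2. SPARSITY WITH RESPECT TO AN ORDERING OF THE VARIABLES

We write $\phi_k(t):=e^{2\pi ik\cdot t}$ for $k\in\mathbb Z^d$, and $V_S:=\operatorname{span}\{\phi_k:k\in S\}$ for finite $S\subset\mathbb Z^d$. The approximations must have their frequencies in

$$H_s^d:=\Big\{k\in\mathbb Z^d:\ \prod_{j=1}^d(2|k_j|+1)\le s\Big\}.$$

Think of a permutation $\pi$ of $\{1,\dots,d\}$ as listing the variables from the roughest to the smoothest. We attach to it the weight and the frequency set

$$w_\pi(k):=\prod_{j=1}^d(1+|k_{\pi(j)}|)^j,\qquad S_\pi:=\{k\in\mathbb Z^d:\ w_\pi(k)\le s/2\}.\tag{3}$$

These are hyperbolic crosses with increasing smoothness. Dimension-free cardinality bounds for sets of this type are known [6], and the case we need takes only a few lines.

**Lemma 1.** *Let $d\ge2$ and $s\ge2$. Each $S_\pi$ is contained in $H_s^d$ and has at most $8s$ elements. There are at most $d^{\log_2s}$ distinct sets $S_\pi$.*

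*Proof.* For the first two claims we may take $\pi$ to be the identity. We have $2|k_1|+1\le2(1+|k_1|)$, and $2|k_j|+1\le(1+|k_j|)^j$ for $j\ge2$. Hence $\prod_j(2|k_j|+1)\le2w_\pi(k)\le s$ on $S_\pi$.

For any $x>0$, at most $2x$ integers $k_1$ satisfy $1+|k_1|\le x$. We apply this with $x=\frac s2\prod_{j\ge2}(1+|k_j|)^{-j}$ and sum over $k_2,\dots,k_d$ to get

$$\#S_\pi\le s\prod_{j=2}^d\Big(1+2\sum_{q\ge2}q^{-j}\Big)\le s\exp\Big(2\sum_{q\ge2}\frac1{q(q-1)}\Big)=e^2s\le8s.$$

Finally, if $k\in S_\pi$ and $k_{\pi(j)}\ne0$, then $2^j\le s/2$. So $S_\pi$ is determined by the values $\pi(j)$ with $j\le\log_2s$, and each of these has at most $d$ possibilities. ∎

## 3. RECOVERY VIA RANDOM LATTICES

The Fourier algebra $A_1$ is the space of continuous functions on $[0,1]^d$ whose coefficients $c_k(f):=\int_{[0,1]^d}f(t)\overline{\phi_k(t)}\,dt$ satisfy

$$\|f\|_{A_1}:=\sum_{k\in\mathbb Z^d}|c_k(f)|<\infty.$$

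Such a function equals its Fourier series everywhere, and we extend it periodically. We set $f_S:=\sum_{k\in S}c_k(f)\phi_k$. The next statement says that, given a small collection of small frequency sets, one can do almost as well from samples as with the best of the partial sums $f_S$.

**Proposition 2.** *Let $n\ge1$, and let $\mathcal S$ be a collection of $M\ge1$ subsets of $\mathbb Z^d\cap[-n,n]^d$, each with at most $n$ elements. There is a set of at most $64n\log_2(4nM^2)$ points in $[0,1]^d$ whose samples determine, for every $f\in A_1$, a function $\widetilde f\in\bigcup_{T\in\mathcal S}V_T$ with*

$$\|f-\widetilde f\|_{A_1}\le5\min_{S\in\mathcal S}\|f-f_S\|_{A_1}.$$

*Proof.* By Bertrand's postulate there is a prime $p$ with $32n<p\le64n$. Let $L$ be the integer with $2nM^2<2^L\le4nM^2$. All congruences below are modulo $p$.

*The points.* Draw $z_1,\dots,z_L$ independently and uniformly from $\{0,\dots,p-1\}^d$. For $S,T\in\mathcal S$ and $k\in S\cup T$, say that $z_\ell$ *isolates* $k$ in $S\cup T$ if $k'\cdot z_\ell\not\equiv k\cdot z_\ell$ for all other $k'\in S\cup T$.

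For each such $k'$, the vector $k-k'$ is nonzero modulo $p$, since its entries have absolute value at most $2n<p$. Hence $k'\cdot z_\ell\equiv k\cdot z_\ell$ has probability $1/p$, and $z_\ell$ fails to isolate $k$ with probability at most $2n/p<1/16$. Summing over the at most $2^L$ subsets of indices, we see that at least $L/2$ of the $z_\ell$ fail with probability at most $2^L16^{-L/2}=2^{-L}$. There are at most $2nM^2<2^L$ triples $(S,T,k)$. We can therefore fix $z_1,\dots,z_L$ so that

$$\text{for all }S,T\in\mathcal S,\text{ each }k\in S\cup T\text{ is isolated in }S\cup T\text{ by at least }L/2\text{ of the }z_\ell.\tag{4}$$

We sample at the points $jz_\ell/p \bmod 1$, for $0\le j<p$ and $1\le\ell\le L$. There are at most $pL\le64n\log_2(4nM^2)$ of them.

*A seminorm computed from the samples.* For $g\in A_1$ and $0\le h<p$, inserting the Fourier series of $g$ gives the aliasing identity

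$$b_{\ell,h}(g):=\frac1p\sum_{j=0}^{p-1}g(jz_\ell/p)\,e^{-2\pi ijh/p}=\sum_{k:\ k\cdot z_\ell\equiv h}c_k(g).$$

Define the seminorm

$$\|g\|_*:=\frac1L\sum_{\ell=1}^L\sum_{h=0}^{p-1}|b_{\ell,h}(g)|.$$

For fixed $\ell$, every coefficient $c_k(g)$ occurs in exactly one of the sums $b_{\ell,h}(g)$. Thus

$$\|g\|_*\le\|g\|_{A_1}\qquad\text{for all }g\in A_1.\tag{5}$$

Now let $g\in V_{S\cup T}$. The frequencies that $z_\ell$ isolates in $S\cup T$ have distinct residues $h\equiv k\cdot z_\ell$, and for each of them $b_{\ell,h}(g)=c_k(g)$. So $\sum_h|b_{\ell,h}(g)|$ is at least the sum of $|c_k(g)|$ over these frequencies. Averaging over $\ell$ and using (4), we obtain

$$\|g\|_{A_1}\le2\|g\|_*\qquad\text{for all }g\in V_{S\cup T},\ \ S,T\in\mathcal S.\tag{6}$$

*The reconstruction.* Let $\widetilde f$ minimize $\|f-g\|_*$ over $g\in\bigcup_{T\in\mathcal S}V_T$, with ties broken by a fixed rule. This problem involves $f$ only through its samples. A minimizer exists because, by (6), $\|\cdot\|_*$ is a norm on each of the finitely many finite-dimensional spaces $V_T$.

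Let $S\in\mathcal S$. Then $f_S-\widetilde f\in V_{S\cup T}$ for some $T\in\mathcal S$. By (6), the minimality of $\widetilde f$, and (5),

$$\|f_S-\widetilde f\|_{A_1}\le2\|f_S-f\|_*+2\|f-\widetilde f\|_*\le4\|f-f_S\|_*\le4\|f-f_S\|_{A_1}.$$

Adding $\|f-f_S\|_{A_1}$ finishes the proof. ∎

## 4. ANISOTROPIC FOURIER ALGEBRAS

We now recall the function model of [5]. For $\alpha\in(0,\infty)^d$, the space $A_\alpha$ consists of the $f\in A_1$ for which

$$\|f\|_{A_\alpha}:=\sum_{k\in\mathbb Z^d}|c_k(f)|\prod_{j=1}^d(1+|k_j|)^{\alpha_j}$$

is finite. For $r>0$, the class $\mathcal A_r$ is the union of the $A_\alpha$ with $\sum_j\alpha_j^{-1}\le r^{-1}$.

All we need to know about such an $\alpha$ is the order of its entries. Choose $\pi$ with $\alpha_{\pi(1)}\le\dots\le\alpha_{\pi(d)}$. As in the usual proof of Stechkin's inequality,

$$\frac j{\alpha_{\pi(j)}}\le\sum_{i=1}^j\frac1{\alpha_{\pi(i)}}\le\frac1r,\qquad\text{so that}\qquad\alpha_{\pi(j)}\ge jr.$$

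Consequently $\prod_j(1+|k_j|)^{\alpha_j}\ge w_\pi(k)^r$, which exceeds $(s/2)^r$ for $k\notin S_\pi$. This gives

$$\|f-f_{S_\pi}\|_{A_1}=\sum_{k\notin S_\pi}|c_k(f)|\le(2/s)^r\,\|f\|_{A_\alpha}.\tag{7}$$

We can now assemble the main result.

**Theorem 3.** *Let $d\ge2$, $s\ge2$ and*

$$m\ge2^{12}\,s\log_2(s)\log_2(d).$$

*There are $m$ points in $[0,1]^d$ and a map from the samples of $f$ at these points to a function $\widetilde f$ with frequencies in $H_s^d$ such that, for every $r>0$ and every $f\in\mathcal A_r$,*

$$\|f-\widetilde f\|_{A_1}\le5\cdot2^r\,s^{-r}\inf_{\alpha:\ \sum_j\alpha_j^{-1}\le r^{-1}}\|f\|_{A_\alpha}.$$

*For $0<s<2$, the same bound holds with $\widetilde f=0$ and no samples.*

*Proof.* If $s<2$, then $\|f\|_{A_1}\le\|f\|_{A_\alpha}\le(2/s)^r\|f\|_{A_\alpha}$, as claimed.

If $s\ge2$, Lemma 1 allows us to apply Proposition 2 to the sets $S_\pi\subset H_s^d\subset[-s,s]^d$, with $n=8s$ and $M\le d^{\log_2s}$. The number of points is at most

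$$512\,s\,\big(5+\log_2s+2\log_2(s)\log_2(d)\big)\le2^{12}\,s\log_2(s)\log_2(d),$$

and we add arbitrary points to reach $m$. The frequencies of $\widetilde f$ lie in some $S_\pi\subset H_s^d$. The error bound follows from Proposition 2 and (7), applied to each admissible $\alpha$. ∎

Theorem 3 contains the theorem of [5]. Indeed, for $s\ge2$, condition (1) with $C=2^{12}/\ln^5(2)$ implies our condition on $m$, and (2) holds with $C'=5\cdot2^r$. The restriction $d\ge2$ is implicit in (1), whose right-hand side vanishes for $d=1$. We close with three comments, none of which is needed for the proof.

First, the factor $2^r$ is forced by the requirement that the frequencies lie in $H_s^d$. Let $e_1,\dots,e_d$ be the unit vectors, let $q=\lfloor(s+1)/2\rfloor$, and take $f=\phi_{qe_1}$. Since $qe_1\notin H_s^d$, every admissible $\widetilde f$ has error at least $1$, while the infimum in (2) equals $(1+q)^r$. Letting $s\to\infty$ shows that $C'\ge2^r$.

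Second, the sets $S_\pi$ replace the boxes of [5], which are the sets $\mathbb Z^d\cap\prod_j[-n_j,n_j]$ with at most $s$ elements. This replacement is what keeps $C'$ independent of $d$. For $f=\sum_j\phi_{e_j}$, $\alpha_j=rd$ and $s=3^{d-1}$, every such box misses a frequency of $f$. On the other hand, $s^{-r}\|f\|_{A_\alpha}=d\,3^r(2/3)^{rd}$ tends to zero as $d\to\infty$. So an estimate like (7) for boxes would need a constant that grows with $d$.

Third, our points and our reconstruction differ from those suggested in [5], whose theorem prescribes neither. The points form a union of random lattices, and we prove nothing about independent uniform points. The reconstruction solves up to $d^{\log_2s}$ convex problems, each in at most $8s$ complex unknowns, in place of one convex problem in $\#H_s^d$ unknowns. We claim no gain in running time.
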